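# Size-Constrained Clustering with a Prescribed Number of Clusters: Modeling and Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balanced K-means asks for exactly $k$ clusters, each with at least a prescribed number of points. Capacitated $k$-median asks for at most $k$ centers, each serving at most a prescribed number of points. Known constant-factor algorithms for these problems either relax a constraint or need time exponential in $k$. In this paper, we first reduce both problems to one transportation model, in which a given number of unit groups must be collected from a supply in a metric space. Secondly, we give a deterministic polynomial-time constant-factor approximation for this model. It follows that the balanced 0-1 semidefinite program, for every positive semidefinite kernel, and $k$-median with hard uniform capacities can both be approximated within an absolute constant in polynomial time, with no constraint violated.

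**Key words.** Balanced clustering, K-means clustering, Capacitated $k$-median, 0-1 semidefinite programming, Approximation.

## 1 Introduction

In many applications of clustering, the sizes of the clusters matter as well as their quality. A cluster may need enough members to be statistically meaningful, or few enough to be served by one facility [8]. Without such restrictions, K-means and $k$-median have long had constant-factor approximations [6, 12], and the constants are still improving [4]. Much less is known when the sizes and the number of the clusters are both prescribed.

We are concerned with two problems of this kind: (1) balanced K-means, where the data must be split into exactly $k$ clusters of at least $\tilde n$ points each; (2) uniform capacitated $k$-median, where at most $k$ facilities may be opened and each may serve at most $u$ clients.

Our starting point is the work of Peng [21] and Peng and Wei [22], who wrote balanced K-means as a 0-1 semidefinite program (0-1 SDP). They obtain a 2-approximation by projecting the data to dimension $k-1$ and solving the reduced problem exactly. Peng left open how to round the SDP relaxation and how to cope with the exact subproblem. For the balanced model both routes meet obstacles. The relaxation has an unbounded gap (Section 2.2), and exact K-means is W[1]-hard in $k$ already in dimension three [24].

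Later approximation schemes for constrained K-means take time exponential in $k$ [7, 15]. Constant factors in polynomial time are known for lower-bounded facility location [2, 23] and for lower-bounded $k$-median with *at most* $k$ clusters (see [5]). These algorithms are free to return fewer than $k$ clusters.

For capacitated $k$-median, the existence of a constant-factor approximation has been a well-known open question since [12], even for uniform capacities. To our knowledge, the best polynomial-time ratio so far is $O(\log k)$ [1]. Constant factors are known if one may open $(1+\epsilon)k$ facilities [20], exceed the capacities by a factor $1+\epsilon$ [9, 14], or spend time exponential in $k$ [1, 13].

We prove that **both problems have deterministic polynomial-time constant-factor approximations that respect all constraints**. The number $k$, the size bound and the dimension are all part of the input. The constants are very large, and we make no attempt to optimize them.

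The proof uses several known techniques. These are rounding combined with separation [11], the saturation of scaled capacities by An, Singh and Svensson [3], forest accounting in the manner of Goemans and Williamson [16], random ball carving [10], forest-supported assignments [20], filtering [12], and the swap analysis of local search [6, 18]. The main new ingredient is a contraction procedure which, at a cost proportional to the optimum, leaves only a bounded amount of imbalance in every ball of a suitable radius.

Section 2 introduces the transportation model and the two reductions. Section 3 gives the approximation algorithm, and Section 4 lists some open questions.

## 2 A Grouping Model for Size-Constrained Clustering

This section has three parts. We first describe the model and prove a cancellation lemma. We then treat balanced K-means, and finally capacitated $k$-median. All inputs are rational, and all constants hidden in $O(\cdot)$ are absolute.

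### 2.1 The Grouping Problem

Let $(V,d)$ be a finite metric space, with points at distance zero merged, and let $B(v,r)$ denote a closed ball. For $\nu\in\Re^V$ and $S\subseteq V$, put $\nu(S)=\sum_{v\in S}\nu_v$. The vectors $|\nu|,\nu_+,\nu_-$ are defined entrywise. We write $\langle t\rangle$ for the distance from $t$ to the nearest integer.

A flow $f$ assigns a direction and an amount $|f_e|$ to each pair $e$ of points. Its net outflow at $v$ is $\partial f(v)$, and $\mathrm{cost}(f)=\sum_e d(e)|f_e|$. Define
$$F(\nu)=\min\{\mathrm{cost}(f):\ \nu-\partial f\ge0\}.$$
Whenever $\nu$ is written as a supply minus a demand, $F(\nu)$ is the least cost of shipping from the supply to meet the demand. Unused supply costs nothing. The function $F$ is subadditive and nonincreasing.

Given $a\ge0$ and an integer $0\le q\le a(V)$, the *grouping problem* is
$$\min\ F(a-z)\qquad\text{s.t.}\quad z\in\mathbb Z^V,\ z\ge0,\ z(V)=q. \tag{1}$$

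In intermediate steps we let $z$ have negative entries. We regard $z_v>0$ as $z_v$ *unit sinks* and $z_v<0$ as $-z_v$ *unit sources*. To *cancel* a unit sink against a unit source is to delete both. This preserves $z(V)$ and raises $F(a-z)$ by at most their distance. The integrality of minimum-cost flows gives the following fact.

**(M)** If unit sources ship a total of at least $N\in\mathbb N$ to unit sinks at cost $c$, then there is a matching of $N$ source–sink pairs of total length at most $c$.

**Lemma 2.1.** *Let $m\ge0$, $z\in\mathbb Z^V$ and $F(m-z)\le c$.*

*(a) One can compute an integer vector $z'$ with $0\le z'\le z_+$, $z'(V)\ge z(V)$ and $F(m-z')\le4c$.*

*(b) Suppose that, for each unit sink, the points at distance less than $\rho$ from it carry $m$-mass at most $3/4$. Then all but $32c/\rho$ of the unit sinks can be matched to distinct unit sources with total length at most $9c$. In particular, $z(V)\le32c/\rho$.*

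*Proof.* Serve the unit sinks from $m$ and the unit sources by an optimal vertex of the transportation polytope. Its support is a forest. Each component has at most one source that is not exhausted, since otherwise we could perturb in both directions along a path.

Consider a component of cost $c_T$. By (M), we can cancel all its exhausted unit sources with total length at most $c_T$. What remains has some number $N$ of sinks, at most one unit source $o$, and cost at most $2c_T$.

If $o$ exists and $N=0$, delete $o$. If $o$ exists and $N>0$, delete $o$ and its nearest sink $p$. The other suppliers of $p$ can take over the other deliveries of $o$, along the route through $p$ and $o$. This adds $d(p,o)$ per unit delivered, so the cost at most doubles. This proves (a).

For (b), note that a sink served by $m$ alone costs at least $\rho/4$. If $N\ge2$ or $o$ does not exist, at least $N/2$ sinks survive, and hence $N\le32c_T/\rho$. If $N=1$ and $o$ is at distance $t$ from the sink, then $\min(t,\rho)/4\le2c_T$. When $t\le\rho$ we match this pair, of length at most $8c_T$. Otherwise $1\le8c_T/\rho$. Summing over the components gives (b). □

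### 2.2 The Model for Balanced K-means

Let $W\succeq0$ be the Gram matrix of $n\ge k\tilde n$ data points. The balanced 0-1 SDP of [21] is
$$\begin{aligned}\min\quad&\mathrm{Tr}(W(I-Z))\\&Z\mathbf 1=\mathbf 1,\quad \mathrm{Tr}(Z)=k,\quad Z_{ii}\le1/\tilde n,\\&Z\ge0,\quad Z=Z^T,\quad Z^2=Z.\end{aligned}\tag{2}$$
Its feasible points are the partitions into exactly $k$ clusters of at least $\tilde n$ points, and its objective is the sum of squared errors [21, 22].

Replacing $Z^2=Z$ by $Z\succeq0$ loses an unbounded factor. To see this, take $k=3$, two locations at distance 1 with $\tilde n-1$ points each, and a very distant location with $2\tilde n$ points. The optimum is $(\tilde n-1)/2$. In the relaxation, give weight $1/\tilde n$ to every cluster made of one of the first two locations and one point of the other. Then use trace $1+2/\tilde n$ at the third location. This costs less than 2.

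We reduce (2) to (1) instead. Since squared distances are not a metric, we pass to the shortest-path metric $d$ of the complete graph with lengths $\|v-v'\|^2$. The next lemma converts flows in $d$ back into assignments.

**Lemma 2.2.** *Let $\mu_v\ge1/4$ for all $v$, and let $f$ be a flow in $(V,d)$ with $\mu-\partial f$ integral. Then one can transport $\mu$ onto a nonnegative integer vector at squared Euclidean cost at most $200\,\mathrm{cost}(f)$.*

*Proof.* Route $f$ on a forest in the complete graph, and root each tree. Subtract the integer part of the flow on each edge. Now every edge carries less than 1, and $y=\mu-\partial f$ is still integral.

Process the vertices from the roots downward. If $y_v=-t<0$, then $v$ sends more than $t-3/4$ to its children, so it uses at least $t$ such edges. On the $t$ shortest of them, replace the downward flow $\phi$ by the upward flow $1-\phi$. This makes $y_v=0$. The sum of these $t$ lengths is at most four times the cost of the flow that $v$ sent down. In the end $y\ge0$, and the cost has grown by a factor of at most 5.

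We now decide which mass travels on each edge. A vertex fills its upward shipment with its own mass first, and then proportionally with mass from its children. All its remaining mass is mixed proportionally. Thus at least $1/4$ of an upward shipment is the sender's own mass, and at most $4/5$ of a downward shipment comes from the sender's parent.

Let $i$ be the number of edges a particle has used, including the current one. By induction, the mean of $(9/8)^i$ is at most 2 on upward edges and at most 5 on downward edges, because
$$\tfrac98\left(\tfrac14+\tfrac34\cdot2\right)\le2,\qquad\tfrac98\left(\tfrac45\cdot5+\tfrac15\cdot2\right)\le5 .$$
A particle whose edges have Euclidean lengths $l_1,l_2,\dots$ pays at most $(\sum l_i)^2\le8\sum(9/8)^il_i^2$. The total is at most $8\cdot5\cdot5\,\mathrm{cost}(f)$. □

**Theorem 2.3.** *A polynomial-time constant-factor approximation for (1) yields one for (2).*

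*Proof.* Let OPT be the optimum of (2). If the data are moved by a total squared distance $T$, a partition of cost $C$ gets cost at most $2C+2T$. So we may move the data twice by $O(\mathrm{OPT})$.

First compute a constant-factor solution of unconstrained K-means with centers among the data [18], and move each point to its center. At most $k$ locations remain.

For each location $v$, let $r_v^2$ be the mean squared distance to the $\tilde n$ nearest data points. Comparison with an optimal partition shows that the sum of $r_v^2$ over all data points is $O(\mathrm{OPT})$. At least $\tilde n/2$ points lie within $\sqrt2r_v$ of $v$. Scan the locations by increasing $r_v$, and keep $v$ unless a kept location is within $3r_v$. Move each point to the nearest kept location.

Measuring mass in units of $\tilde n$, we now have a set $V$ with $|V|\le k$ and masses $\mu_v\ge1/2$. Call a transport in $(V,d)$ *cheap* if it costs $O(\mathrm{OPT}/\tilde n)$. Centering each optimal cluster at its best member transports $\mu$ cheaply to a vector $\mu^*$ whose nonzero entries are at least 1, with $\lfloor\mu^*\rfloor(V)\ge k$.

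Lower-bounded facility location has a constant-factor approximation in every metric [2, 23]. With zero opening costs, it transports $\mu$ cheaply to some $\mu'$ whose nonzero entries are at least 1. Put $a=\mu'-\lfloor\mu'\rfloor$ and $q=\max(0,k-\lfloor\mu'\rfloor(V))$. Lemma 2.1(a), applied to $z=\lfloor\mu^*\rfloor-\lfloor\mu'\rfloor$, shows that (1) has a cheap solution. Approximating it, we transport $\mu$ cheaply to a vector $\mu''$ whose nonzero entries are at least 1, with $\lfloor\mu''\rfloor(V)\ge k$.

Scale the deliveries to each $v$ by $\lfloor\mu''_v\rfloor/\mu''_v\ge1/2$. The mass still shipped is a vector $\hat\mu$ with $\mu/2\le\hat\mu\le\mu$. Lemma 2.2 transports $\hat\mu$ onto an integer vector $y\ge0$ with $y(V)\ge k$, at squared cost $O(\mathrm{OPT}/\tilde n)$. Scale the shipments out of each $v$ by $\mu_v/\hat\mu_v\le2$. By flow integrality, we get an assignment of all data points to the support of $y$, of cost $O(\mathrm{OPT})$, in which $v$ receives at least $\tilde ny_v$ points.

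Since $|V|\le k\le y(V)$, we can choose $1\le k_v\le y_v$ on this support with $\sum k_v=k$. Split the points at $v$ into $k_v$ clusters of size at least $\tilde n$. □

### 2.3 The Model for Capacitated $k$-median

Here we are given clients and a set $V$ of facilities in a metric space, together with integers $k<|V|$ and $u$. We open at most $k$ facilities, each at most once. Every client is assigned to one open facility, with at most $u$ clients per facility, and the sum of the distances is minimized.

**Theorem 2.4.** *An $\alpha$-approximation for (1) yields a $(1+4\alpha)$-approximation for uniform capacitated $k$-median.*

*Proof.* Compute an optimal assignment with all facilities open. It costs at most OPT. Move the clients accordingly, and let $u\lambda_v$ be the load of $v$. Put $a=\mathbf 1-\lambda$ and $q=|V|-k$. The indicator of the facilities closed by an optimal solution has value at most $2\,\mathrm{OPT}/u$ in (1).

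Let $z$ be the approximate solution and $y=\mathbf 1-z$. Then $y\le\mathbf 1$, $y(V)=k$ and $F(y-\lambda)\le2\alpha\,\mathrm{OPT}/u$. The negative entries of $y$ are unit sinks, served entirely by the entries equal to 1. Cancel them by (M). This at most doubles the cost and leaves $y\in\{0,1\}^V$ with $y(V)=k$. Flow integrality gives the assignment. □

## 3 Approximation Algorithms for the Grouping Problem

Given $\beta,\Lambda>0$, call $(z^*,f^*,\delta^*)$ a *reference solution* if $z^*$ is integral and
$$a-z^*-\partial f^*=\delta^*\ge0,\qquad\mathrm{cost}(f^*)\le\beta/2,\qquad\delta^*(B(v,\Lambda))\le1\quad\forall v. \tag{3}$$
Call a vector $\nu$ *sparse* if $|\nu|(B(v,\Lambda/3))\le\omega:=265$ for all $v$.

The section has three parts. In the first two we are given $\beta$ and $\Lambda$, and we assume that an unknown reference solution exists. The first part makes the instance sparse modulo integers, at cost $O(\beta)$. The second solves a sparse instance at cost $O(\beta)$ while losing $O(\beta/\Lambda)$ groups. The third chooses $\beta$ and $\Lambda$ so that the lost groups can be recovered.

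### 3.1 Sparsification Based on Contraction

We begin with the weak relaxation
$$x\ge0,\quad\delta\ge0,\qquad\sum_ed(e)x_e\le\beta,\qquad\delta(B(v,\Lambda))\le2\quad\forall v. \tag{4}$$
The intended solution is $(x^*,\delta^*)$, where $x^*_e=|f^*_e|$. Given $(x,\delta)$ satisfying (4), we either round it or find a *cut*. By a cut we mean a linear inequality that fails at $(x,\delta)$ and holds at every $(x',\delta')\ge(x^*,\delta^*)$.

Fix
$$\eta=2^{-8},\qquad\varepsilon=2^{-33},\qquad\kappa=2^{-19},\qquad L=132 .$$
Let $R_j=8^{j-J}\Lambda/3$, where $J\ge1$ is the least integer for which $R_0\le\min_ed(e)$.

We build multigraphs $G_0,\dots,G_J$. The *nodes* of $G_j$ are the parts of a partition of $V$, and those of $G_0$ are singletons. The edges are the pairs of points lying in different nodes. Distances in $G_j$ are shortest-path distances with lengths $d(e)$. Each edge also has a *weight* $w_e$, which starts at $d(e)$ and only increases. Its value in $G_j$ is $w^j_e$.

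For a node $c$ of $G_j$, let $\mathrm{vol}_j(c)$ be the sum of $x_e\min(w^j_e,R_j)$ over the edges with an end within distance $R_j$ of $c$. The node is *thick* if $\mathrm{vol}_j(c)>\varepsilon R_j$.

**Algorithm 1: Contraction.** For $j=0,\dots,J-1$, perform the following round.

**Step 1:** Choose a maximal set of thick nodes at pairwise distances greater than $2R_j$. Call them *hubs*, and let $p_j$ be their number. Let $D(c)$ be the distance from $c$ to the hubs, and let $D(e)$ be the smaller value of $D$ at the ends of $e$. Put
$$X_j=\sum_{D(e)\le6R_j}x_e\min(w_e^j,R_j).$$

**Step 2:** Call $e$ *marginal* if $w^j_e<\eta R_j$ and $|D(e)-\theta_j|\le w^j_e$. Choose $\theta_j\in[4R_j,5R_j]$ so that the marginal edges have $x$-mass at most $2X_j/R_j$. This is possible by averaging. Put $A_j=\{c:D(c)\le\theta_j\}$.

**Step 3:** Raise the weight of every marginal edge to $\eta R_j$. Contract all edges inside $A_j$ with $d(e)\le5R_j$ to obtain $G_{j+1}$.

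All nodes of $G_{j+1}$ that arise from $A_j$ are said to be *created* in round $j$. Each contains a hub. An edge at such a node either has length greater than $5R_j$, or leaves $A_j$. In the second case it was marginal unless its weight was already at least $\eta R_j$. Hence
$$w_e^{j+1}\ge\eta R_j\quad\text{for every edge $e$ at a node created in round $j$.} \tag{5}$$
Let $A_J$ consist of all nodes of $G_J$, and define $X_J$ by summing over all edges of $G_J$.

**Lemma 3.1.** *We have $\sum_{j\le J}X_j=O(\beta)$ and $\sum_{j<J}R_jp_j=O(\beta)$.*

*Proof.* Let $\beta'=\sum_ex_ew_e$, with the final weights. Let $Y_j$ be the sum of $x_e\min(w^j_e,R_j)$ over the edges with an end within $R_j$ of a thick node of $G_j$. For $j<J$, such an edge with $w^j_e\le R_j$ has both ends in $A_j$ and is contracted. The remaining contributions of an edge form a geometric series. Hence $\sum_jY_j\le3\beta'$. The balls of radius $R_j$ around the hubs are disjoint, so $\varepsilon R_jp_j\le2Y_j$.

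Now consider $\sum_jX_j$. The contribution of each edge in the last graph where it appears adds up to at most $\beta'$. Any other edge counted in $X_j$ has an end within $R_{j+1}$ of a node created in round $j$. If that node is thick in $G_{j+1}$, the edge is counted in $Y_{j+1}$. The created nodes that are not thick account for at most $8\varepsilon R_jp_j\le16Y_j$. Therefore $\sum_jX_j\le52\beta'$.

Finally, Step 3 gives $\beta'\le\beta+2\eta\sum_jX_j\le\beta+\beta'/2$, so $\beta'\le2\beta$. □

Call an edge of $G_j$ *light* if $w^j_e<\eta R_{j-1}$. A graph with lengths $w$ is *$r$-thin* if, for every node $c$ and every $0<s\le r$,
$$\sum x_e\min(w_e,s)\le\kappa s, \tag{6}$$
where the sum is over the edges with an end within $w$-distance $s$ of $c$. Subgraphs of an $r$-thin graph are $r$-thin.

**Lemma 3.2.** *The light edges of $G_j$, with lengths $w^j$, form an $(\eta R_{j-1}/4)$-thin graph.*

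*Proof.* We may assume that $c$ has a light edge. Let $c$ be created in round $b-1$, with $b=0$ if it was never created. All edges at $c$ have $w^b_e\ge\eta R_{b-1}$. Thus $b<j$, and $c$ is not thick in $G_b,\dots,G_{j-1}$.

If $s<\eta R_{b-1}$, the ball in (6) is $\{c\}$. Since $\mathrm{vol}_b(c)\le\varepsilon R_b$, the sum is at most $8\varepsilon s/\eta$.

Otherwise let $i$ be the least index with $\eta R_i\ge4s$. Then $b\le i<j$ and $R_i\le32s/\eta$. By (5), no node of the ball was created in round $i$ or later. So, for $i\le l<j$, these are nodes of $G_l$ outside $A_l$, within distance $s$ of $c$.

Among the edges in (6), let $E'$ consist of those with $w^i_e<s$ and $w^j_e\ne w^i_e$. The others contribute at most $\mathrm{vol}_i(c)\le32\varepsilon s/\eta$.

For $e\in E'$, let $l(e)$ be the first round from $i$ onward in which $e$ is marginal. Let $l=l(e_0)$ be the largest of these. Since $e_0$ is light, $l\le j-2$. In round $l$ the edge $e_0$ has weight less than $s$, so $D(e_0)<\theta_l+s$. Consequently $\theta_l<D<\theta_l+4s$ on the whole ball.

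An edge $e\in E'$ with $l(e)<l$ has $w^l_e\ge4s$, and therefore $|D(e)-\theta_l|\le w^l_e$. It follows that every edge of $E'$ has $w^{l+1}_e\ge\eta R_l$. As $c$ is not thick in $G_{l+1}$, we get $x(E')\le8\varepsilon/\eta$. The sum in (6) is thus at most $40\varepsilon s/\eta\le\kappa s$. □

Let $H_j$ be the graph of light edges inside $A_j$. The graphs $H_0,\dots,H_J$ are edge-disjoint, since $H_j$ is contracted in round $j$ when $j<J$. For $c\in A_j$, let $\xi_c$ be the $x$-mass of the edges of $G_j$ at $c$ that are not in $H_j$. Each such edge is marginal or not light. Hence
$$\sum_{c\in A_j}\xi_c=O(X_j/R_j),\qquad\sum_{e\in H_j}x_ew^j_e\le X_j. \tag{7}$$
Choose $\sigma_c\in[-1/2,1/2]$ with $\sigma_c\equiv a(c)\pmod1$.

**Lemma 3.3.** *In polynomial time we can find either a cut, or a flow $g$ on $H_j$ with $|g_e|\le Lx_e$ and*
$$\sum_{c\in A_j}\Big(|\sigma_c-\partial g(c)|-L(\delta(c)+\xi_c)\Big)_+=O(X_j/R_j). \tag{8}$$

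*Proof.* Choose $g$ to minimize the left side of (8), by linear programming. We bound the contribution $U$ of the nodes with $\sigma_c-\partial g(c)>L(\delta(c)+\xi_c)$. The other sign is symmetric.

Let $S$ be the set reachable from these nodes along edges on which $g$ can still be increased. By optimality, $\sigma_c-\partial g(c)\ge L(\delta(c)+\xi_c)$ on $S$. Every edge of $H_j$ leaving $S$ carries $Lx_e$ outward. Let $H$ be the subgraph of $H_j$ induced by $S$. Let $b_c(x,\delta)$ be $\delta(c)$ plus the $x$-mass of the edges of $G_j$ at $c$ that are not in $H$, and put $b=\sum_{c\in S}b_c$. The vector $m=\sigma-\partial(g|_H)$ on $S$ satisfies
$$m\ge0,\qquad m(S)\ge L\,b(x,\delta)+U,\qquad m_c\le\tfrac12+L\kappa\le\tfrac34 . \tag{9}$$
The last bound follows from (6) as $s\to0$.

We next construct lengths $\ell$ on $H$ under which $m$ is spread out. Put $w=w^j$ and $r=\eta R_{j-1}/4$, and fix a positive $s_0\le\min(r/2,R_0)$. Repeatedly find a smallest closed $w$-ball, of radius $s\in[s_0,r/2]$, whose remaining $m$-mass is at least $1/2$, and remove mass $1/2$ from it. At most $2m(S)$ balls are chosen.

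Start with $\ell_e=2w_e/r$. For each chosen ball, add $4\min(w_e,s)/s$ to every edge with an end within $2s$ of its center. Lemma 3.2 and (7) give
$$\ell(x):=\sum_{e\in H}\ell_ex_e\le2X_j/r+16\kappa\,m(S). \tag{10}$$

We claim that every open $\ell$-ball $Q$ of radius 1 has $m(Q)\le3/4$. Let $t<r/2$ be the largest $w$-distance from its center to a node of $Q$. If $t=0$, the claim follows from (9). If $t>0$ and $m(Q)\ge1/2$, then some chosen ball of radius $s\le t$ took mass from a node $c\in Q$. Moving a $w$-distance $s/2$ away from $c$ has $\ell$-length at least 2. So all of $Q$ is at $w$-distance less than $s/2$ from $c$. This gives $t<s$, a contradiction.

Now sum (3) over the points of each node. We obtain an integer vector $z'$ on $S$ with
$$m-z'-\partial\big((f^*-g)|_H\big)=y,\qquad|y_c|\le b_c(x^*,\delta^*).$$
In particular, $z'(S)\ge m(S)-b(x^*,\delta^*)$. Adjoin a point at $\ell$-distance 1 from all nodes, with enough supply to cover $y_-$. Then the unit sinks of $z'$ can be served at cost $\ell(x^*)+L\ell(x)+b(x^*,\delta^*)$. Lemma 2.1(b) with $\rho=1$ shows that
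$$33\,b(x',\delta')+32\,\ell(x')\ \ge\ m(S)-32L\,\ell(x) \tag{11}$$
holds at $(x',\delta')=(x^*,\delta^*)$. The left side is linear in $(x',\delta')$, with nonnegative coefficients.

If (11) fails at $(x,\delta)$, it is a cut. Otherwise (9) and (10) give
$$m(S)\le\tfrac14m(S)+4256\big(2X_j/r+16\kappa\,m(S)\big)\le\tfrac12m(S)+8512X_j/r .$$
Hence $U\le m(S)=O(X_j/R_j)$. □

The imbalance left over by Lemma 3.3 will be routed along the contracted edges.

**Lemma 3.4.** *Let $y\in\Re^V$ have an integer sum on every node of $G_l$. Then one can find a flow $f$ with $y-\partial f$ integral and*
$$\mathrm{cost}(f)\le\sum_{j<l}R_j\Big(13p_j+5\sum_{c\in G_j}\langle y(c)\rangle\Big).$$

*Proof.* In round $j$, take a shortest-path forest joining $A_j$ to the hubs. Add at most $p_j$ *connectors*, each of length at most $5R_j$, so that every created node is spanned by a tree. Call this edge set $T_j$. Then $T=\bigcup_{j<l}T_j$ consists of a spanning tree on each node of $G_l$. On each edge of $T$, send the amount $\langle y(\text{one side})\rangle$ in the appropriate direction. This makes $y-\partial f$ integral.

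Fix $j$, and contract $T_0,\dots,T_{j-1}$ in $T$. Let $Q$ be the minimal subforest that connects the hubs of round $j$ within each tree. If we also contract the nodes created in round $j$, all leaves of $Q$ become created nodes. So the edges of $Q\setminus T_j$ have at most $2p_j$ ends in created nodes.

The set $Q\cap T_j$ is covered by the connectors, together with the paths to the hubs from the ends of the connectors and from these $2p_j$ ends. Its length is at most $25R_jp_j$, and each of its edges carries at most $1/2$.

An edge of $T_j\setminus Q$ has a side with no hub. It carries at most $\sum\langle y(c)\rangle$, summed over the nodes $c$ on that side. Thus $c$ is charged for the $T_j$-edges on its path to $Q$. Once this path enters a node created in round $j$, it follows the path to a hub of that node. These edges therefore have total length at most $5R_j$. □

We can now prove the main result of this subsection.

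**Theorem 3.5.** *If a reference solution exists, then in polynomial time we can find a flow $h$ of cost $O(\beta)$ and a sparse vector $\nu$ such that $a-\partial h-\nu$ is integral.*

*Proof.* Let $(x,\delta)$ satisfy (4), and suppose that Lemma 3.3 returns a flow for every $j\le J$. We first show that
$$\sum_{c\in A_j}\delta(c)=O(p_j+\beta/\Lambda)\qquad(j<J). \tag{12}$$
Among the points in the nodes of $A_j$, take a maximal set $N$ at pairwise distances greater than $\Lambda$. The left side of (12) is at most $2|N|$. Delete at most $p_j$ points to get a set $N'$ with an even number of points in each created node.

Let $y$ be $1/2$ on $N'$ and zero elsewhere. A flow that makes $y$ integral carries at least $1/2$ across every sphere of radius less than $\Lambda/2$ around each point of $N'$. Comparing with Lemmas 3.4 and 3.1, we get
$$|N'|\Lambda/4\le O(\beta)+3R_j|N'| .$$
Since $R_j\le\Lambda/24$, this proves (12).

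Let $g$ be the sum of the flows from Lemma 3.3, and put $a'=a-\partial g$. We have $|g|\le Lx$, so $\mathrm{cost}(g)\le L\beta$. By (7) and (8),
$$\sum_{c\in A_j}\big(\langle a'(c)\rangle-L\delta(c)\big)_+=O(X_j/R_j). \tag{13}$$
Taking $j=J$, we find vectors $\nu',\nu''$ with $|\nu'|\le L\delta$ and $|\nu''|(V)=O(\beta/\Lambda)$ such that $y=a'-\nu'-\nu''$ has an integer sum on each node of $G_J$. For $j<J$, (12) and (13) give
$$N_j:=\sum_{c\in A_j}\langle y(c)\rangle=O(X_j/R_j+p_j+\beta/\Lambda).$$
Every node of $G_j$ belongs to $A_i$ for some $i\ge j$. Hence Lemma 3.4 makes $y$ integral at cost
$$O\Big(\sum_{j<J}R_j\Big(p_j+\sum_{j\le i<J}N_i\Big)\Big)=O\Big(\sum_{j<J}R_j(p_j+N_j)\Big)=O(\beta).$$

It remains to treat $\nu''$. Take a maximal subset of $V$ at pairwise distances greater than $\Lambda$. Move $\nu''$ to the nearest points of this set, at cost $O(\beta)$, and reduce its entries modulo 1 to $[-1/2,1/2]$. Adding $\nu'$ gives a vector $\nu$ with $|\nu|(B(v,\Lambda/3))\le2L+1/2\le\omega$.

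To find a suitable $(x,\delta)$, run the ellipsoid method [17] with the constraints (4) and the cuts from Lemma 3.3. All of them hold on the cube with lower corner $(x^*,\delta^*)$ and side $\min\{1/|V|,\ \beta/(2\sum_ed(e))\}$. So, after polynomially many iterations, we reach a point of (4) at which no cut is returned. □

### 3.2 An Algorithm for Sparse Instances Based on Local Search

Write $a-\partial h=\nu+z^0$, with $z^0$ integral. Subtracting $z^0$ and $h$ from the reference solution gives
$$\nu-\bar z-\partial\bar f=\delta^*,\qquad\bar z=z^*-z^0,\qquad\mathrm{cost}(\bar f)=O(\beta).$$
Put $\rho=\Lambda/18$. We use enumeration where $|\nu|$ is concentrated, and local search elsewhere.

**Algorithm 2: Sparse Instances.** The parameters are $\theta\in[3\rho,4\rho]$ and an integer $K\ge0$.

**Step 1:** Choose a maximal family of points $c_1,c_2,\dots$ at pairwise distances greater than $2\rho$ with $|\nu|(B(c_i,\rho))\ge1/2$. The *cores* are the nonempty sets $C_i=B(c_i,\theta)\setminus\bigcup_{l<i}B(c_l,\theta)$. Let $t_i$ be an integer nearest to $\nu(C_i)$.

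**Step 2:** For an integer vector $z$ on $C_i$, define
$$L_i(z)=\min_{\iota\in\Re_+^{C_i}}\big\{F(\nu|_{C_i}+\iota-z)+\rho\,\iota(C_i)\big\}.$$
Among the vectors with $|z|(C_i)\le3\omega+4$, find by enumeration a minimizer $z_i$ with sum $t_i$ and a minimizer $z_i'$ with sum $t_i-1$.

**Step 3:** Replace each core by a new point $\hat c_i$, attached to $c_i$ by an edge of length $\rho$. Put $\hat\nu(\hat c_i)=\nu(C_i)-t_i$, and $\hat\nu=\nu$ outside the cores. For a set $S$ in this new space, let $\Gamma(S)$ be the least cost of serving $\hat\nu_-$ from $\hat\nu_+$ and from unlimited sources at $S$. Define
$$P(S)=\sum_{\hat c_i\notin S}L_i(z_i),\qquad\Phi(S)=\Gamma(S)+P(S).$$

**Step 4:** Start from any set $S$ of size $K$. If $K\ge1$, exchange single elements as long as this reduces $\Phi$ by more than $\Phi(S)/(6K)$.

By the maximality in Step 1,
$$\text{every open ball of radius $\rho$ in the new space has $|\hat\nu|$-mass at most $1/2$.} \tag{14}$$
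The next lemma extends the analysis of [6, 18] to allow the limited supplies $\hat\nu_+$.

**Lemma 3.6.** *The set $S$ from Step 4 satisfies $\Phi(S)\le6\Phi(S^*)$ for every set $S^*$ of size $K$.*

*Proof.* Assume $K\ge1$. For $o\in S^*$, let $\pi(o)$ be a nearest point of $S$. Pair each $s\in S$ that has exactly one preimage with that preimage. Pair the other points of $S^*$ with points of $S$ that have no preimage, using each at most twice. In every pair $(s,o)$, we then have $\pi(o')\ne s$ for all $o'\ne o$.

Take optimal transports $g$ for $S$ and $g^*$ for $S^*$, treating the sources at $S$ and at $S^*$ as distinct. Decompose $g-g^*$ into alternating cycles and paths. Each path runs from a source that ships more in $g$ to a source that ships more in $g^*$. For a piece $Q$, let $g(Q)$ and $g^*(Q)$ be the costs of its two kinds of edges. Switching $Q$ from $g$ to $g^*$ changes the cost by $g^*(Q)-g(Q)$. By the optimality of $g$, this is nonnegative unless $Q$ ends in $S^*$.

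For the exchange $(s,o)$, switch all paths that end at $o$ or start at $s$. If a path $Q$ from $s$ ends at $o'\in S^*\setminus\{o\}$, use $\pi(o')$ in place of $o'$. Since $d(o',\pi(o'))\le d(o',s)$, this adds at most $g(Q)+g^*(Q)$, so $Q$ contributes at most $2g^*(Q)$. Summed over the $K$ exchanges, $\Gamma$ changes by at most $\Gamma(S^*)-\Gamma(S)+4\Gamma(S^*)$.

In a pair with $s\ne o$ we have $s\notin S^*$. So the changes in $P$ sum to at most $2P(S^*)-P(S)$. Thus some exchange changes $\Phi$ by at most $(5\Phi(S^*)-\Phi(S))/K$. If that exchange shrinks $S$, we may pad the set, as $\Phi$ is nonincreasing. The stopping rule now gives the lemma. □

**Theorem 3.7.** *For some choice of $\theta$ and $K$, Algorithm 2 yields an integer vector $z$ with*
$$F(\nu-z)=O(\beta),\qquad z(V)\ge\bar z(V)-O(\beta/\Lambda).$$

*Proof.* We first choose $\theta$. By sparsity, at most $2\omega$ of the points $c_i$ lie within $5\rho$ of any point. For uniformly random $\theta$, a pair $e$ therefore crosses the boundary of some core with probability at most $2\omega\,d(e)/\rho$. Let $\tau_i$ be the total amount of $\bar f$ that enters or leaves $C_i$. We can fix $\theta$ so that $\rho\sum_i\tau_i=O(\beta)$.

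Call a core *regular* if $\tau_i<1/2$. All but $O(\beta/\rho)$ cores are regular. Also, $L_i(z_i)$ and $L_i(z_i')$ are $O(\rho)$ for every core, since $\iota$ may cover the whole demand.

In a regular core, $\delta^*(C_i)\le1$ forces $\bar z(C_i)\in\{t_i-1,t_i\}$. Let $\gamma_i$ be the cost of $\bar f$ inside $C_i$, and let $\iota$ be its inflow across the boundary. Then $F(\nu|_{C_i}+\iota-\bar z|_{C_i})\le\gamma_i$. In this transport, the unit sinks receive less than $\omega+1$ from $\nu_++\iota$. By (M), we can cancel all but $\omega+1$ of them at an additional cost of at most $\gamma_i$. Since $|t_i|\le\omega$, at most $2\omega+2$ unit sources remain. Adding one more unit source cannot increase $L_i$. Hence
$$L_i(z_i')\le2\gamma_i+\rho\tau_i,\qquad\text{and}\qquad L_i(z_i)\le2\gamma_i+\rho\tau_i\ \text{ if }\ \bar z(C_i)=t_i. \tag{15}$$
In particular, $\sum_iL_i(z_i')=O(\beta)$.

Next we choose $K$. Put $\hat z(\hat c_i)=\bar z(C_i)-t_i$, and $\hat z=\bar z$ outside the cores. Mapping each core to $\hat c_i$ moves points by at most $5\rho$, so $F(\hat\nu-\hat z)=O(\beta)$. By (14), Lemma 2.1(b) applies with $m=\hat\nu_+$. It matches all but $O(\beta/\rho)$ unit sinks of $\hat z$ to unit sources, with total length $O(\beta)$. Cancel these pairs, delete the remaining unit sinks, and let $S^*$ be the set of locations of the remaining unit sources. Then
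$$\Gamma(S^*)=O(\beta),\qquad K:=|S^*|\le\sum_it_i-\bar z(V)+O(\beta/\rho). \tag{16}$$
A matched pair with its source at some $\hat c_i$ has length at least $\rho$. So $S^*$ contains $\hat c_i$ for all but $O(\beta/\rho)$ of the cores with $\bar z(C_i)=t_i-1$. By (15), $P(S^*)=O(\beta)$. Lemma 3.6 now gives $\Phi(S)=O(\beta)$.

Finally we construct $z$. If $s\in S$ ships the amount $\lambda$, replace its unlimited source by $\max(1,\lceil\lambda\rceil)$ unit sources. When $\lambda>1$, (14) shows that at least $\lambda/2$ travels a distance of at least $\rho$. So we use $K+O(\beta/\rho)$ unit sources in all. Outside the cores, these sources define $z$. On $C_i$, use $z_i$ if $\hat c_i\notin S$. Otherwise use $z_i'$, which accounts for one unit source at $\hat c_i$, and put any further ones at $c_i$. The bound on $z(V)$ follows from (16).

To bound the cost, carry out the transport for $\Gamma(S)$ with each $\hat c_i$ replaced by $c_i$. Also carry out the internal transport of each core, whose imports $\iota$ remain to be supplied. Let $E_i$ be the net export of $\hat c_i$. The total balance of the core, including the further sources at $c_i$, is at least $E_i$. Hence all remaining deficits can be met by moving at most $2\iota(C_i)+(E_i)_+$ units between $C_i$ and $c_i$, over distances of at most $4\rho$. Here $\rho\,\iota(C_i)$ is part of $L_i$, and $\rho\sum_i(E_i)_+\le\Gamma(S)$. The total cost is $O(\beta)$. □

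### 3.3 Recovering the Prescribed Number of Groups

Suppose that $a-z-\partial f=m\ge0$. A *gathering* moves one unit of the surplus $m$ to a single point and adds a unit sink there. A cheapest gathering is found by trying each point and taking the nearest surplus. One exists whenever $z(V)<q$.

The optimum of (1) is zero exactly when $q\le\lfloor a\rfloor(V)$, and this case is trivial. Otherwise we proceed as follows.

**Algorithm 3: Approximation of the Grouping Problem.** Try every $M\in\{0,\dots,|V|\}$, and every power of two $\gamma$ in the range determined by the input size.

**Step 1:** Apply Theorem 3.5 with $\beta=4\gamma$ and $\Lambda=\gamma/(M+1)$. Abandon the trial if the ellipsoid method exceeds its iteration bound.

**Step 2:** Run Algorithm 2 for all $K$ and all the distinct families of cores given by $\theta$. Add $z^0$ to each resulting vector, and compute an optimal flow for it.

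**Step 3:** Perform cheapest gatherings until $z(V)\ge q$. Apply Lemma 2.1(a), and delete any excess unit sinks.

Return the best solution over all trials.

**Theorem 3.8.** *Algorithm 3 is a deterministic polynomial-time constant-factor approximation for (1).*

*Proof.* Consider the value $\gamma$ with $\mathrm{OPT}\le\gamma<2\,\mathrm{OPT}$. Start from an optimal solution, and perform cheapest gatherings as long as their total cost stays at most $\gamma$. Let $M$ be their number. Since $q>\lfloor a\rfloor(V)$, we have $M\le|V|$.

The costs of successive gatherings are nondecreasing. If some ball of radius $\Lambda=\gamma/(M+1)$ still contained a unit of surplus, the first $M+1$ gatherings would cost at most $\gamma$, contrary to the choice of $M$. So we have obtained a reference solution with $z^*(V)=q+M$.

For this trial, $\beta/\Lambda=4(M+1)$. By Theorems 3.5 and 3.7, Step 2 produces a solution $(z,f)$ with
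$$\mathrm{cost}(f)=O(\beta),\qquad z(V)\ge q-C(M+1),$$
where $C$ is an absolute constant.

Consider any stage of Step 3 at which $z(V)<q$, and let $m=a-z-\partial f$. The vector $z^*-z$ has sum at least $M+1$, and
$$F\big(m-(z^*-z)\big)\le\mathrm{cost}(f)+\beta .$$
By Lemma 2.1(a), the surplus $m$ admits $M+1$ gatherings of total cost at most $4(\mathrm{cost}(f)+\beta)$. So the cheapest gathering multiplies $\mathrm{cost}(f)+\beta$ by at most $1+4/(M+1)$. At most $C(M+1)$ gatherings are needed, so the total factor is at most $e^{4C}$. The final application of Lemma 2.1(a) loses a further factor of 4. The output therefore costs $O(\mathrm{OPT})$.

It remains to consider the running time. The number of trials, the number $J$ of rounds, and the numbers of ellipsoid iterations and exchanges are all polynomial in the input length. The enumeration in Algorithm 2 involves $|V|^{O(1)}$ vectors, because $\omega$ is an absolute constant. All other operations are linear programs, shortest-path computations or sorting. □

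Combining this with Theorems 2.3 and 2.4, we obtain our main result.

**Corollary 3.9.** *There is an absolute constant $C_0$ such that each of the following problems has a deterministic polynomial-time $C_0$-approximation that satisfies all of its constraints.*

1. *The balanced 0-1 SDP (2), for all $W\succeq0$, $k$ and $\tilde n$ with $k\tilde n\le n$.*
2. *Metric $k$-median with hard uniform capacities.*

## 4 Conclusions

We have shown that lower bounds on cluster sizes and uniform capacities lead to the same grouping problem, and that this problem can be approximated within a constant. For the balanced 0-1 SDP, this gives a guarantee without solving any subproblem whose cost is exponential in $k$. For uniform capacitated $k$-median, it shows that neither extra facilities nor extra capacity are needed.

Several questions remain open. First, our ratio is far from the factor 2 that [21, 22] obtain for fixed $k$, and the algorithm is not practical. It would be valuable to have a compact strengthening of the SDP relaxation of (2) with a small gap. Secondly, Lemma 2.2 needs a constant amount of mass at every location. Lower bounds provide this and upper bounds do not, so we have not treated capacities with squared distances. Finally, our arguments work modulo a single group size, and non-uniform capacities appear to require another idea.
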